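# The worst-case loss of linear procedures on Banach subspaces of maxisets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the heteroscedastic white noise model with the $l_p$-risk. Suppose that a Banach space lies in the maxiset of an arbitrary procedure for the rate of smoothness $s>1/2$. For noise levels of order $k^b$, $b\ge0$, and $1\le p\le2$, we prove that it lies in the maxiset of a linear, possibly non diagonal, procedure for the rate of smoothness $s-1/2$. We construct spaces on which this cannot be improved. Both results hold for all $1\le p<\infty$ when the noise grows exponentially. For $p>2$, $b>1/2-1/p$ and $s>1-1/p$, the loss of smoothness is at most $1-1/p$, with equality for large $s$. For all other $b>-1/p$, linear procedures can be arbitrarily slow on a space where a non linear one is almost parametric.

*Key words:* convex sets, heteroscedastic white noise model, inverse problems, linear estimators, maxisets

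## 1 Introduction

The maxiset of a procedure is the set of parameters at which it converges at a prescribed rate. Since Kerkyacharian and Picard (2000), inclusions between maxisets have been used to rank procedures. Rivoirard (2004) did this for linear estimates in the model
$$x_k=\theta_k+\varepsilon\sigma_k\xi_k,\qquad \xi_k\overset{iid}{\sim}\mathcal N(0,1),\qquad k\in\mathbb N^*,\tag{1}$$
where the $\sigma_k>0$ are known. He showed that the maxisets of the usual diagonal filters are the Besov bodies $B^s_{p,\infty}$. For a range of polynomial sequences $\sigma$, he also showed that they are strictly contained in the maxiset of thresholding. Hohage and Weidling (2017) later characterized the maxisets of spectral regularization methods in Hilbert spaces.

A strict inclusion does not say how large the advantage of non linear procedures can be. We therefore ask two questions:

- if some procedure attains on a Banach space the rate associated with $B^s_{p,\infty}$, which rate is a linear procedure sure to attain on that space?
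- how does the answer depend on $p$ and on $\sigma$?

The known answers concern particular geometries. Linear estimates are nearly minimax on orthosymmetric quadratically convex sets (Donoho, Liu and MacGibbon (1990)) and, up to logarithms, on ellitopes (Juditsky and Nemirovski (2018)). On smooth enough Besov balls with integrability index $q\in[1,p)$, they lose $1/q-1/p$ in smoothness (Donoho, Johnstone, Kerkyacharian and Picard (1996), Donoho and Johnstone (1998)). For a general symmetric convex set and $n$ *noiseless* measurements, linear recovery loses at most a factor $1+\sqrt n$ (see Creutzig and Wojtaszczyk (2004)).

We treat all Banach spaces continuously embedded in $l_p$, and we allow linear estimates to be arbitrary matrices. The largest possible loss of smoothness is as follows.

| Noise levels | Range of $p$ and $s$ | Largest loss |
|---|---|---|
| $k^b$, $b\ge0$ | $1\le p\le2$, $s>1/2$ | exactly $1/2$ |
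| exponential | $1\le p<\infty$, $s>1/2$ | exactly $1/2$ |
| $k^b$, $b>1/2-1/p$ | $p>2$, $s>1-1/p$ | at most $1-1/p$, with equality if $s>(p-1)(b+1/p)$ |
| $k^b$, any other $b>-1/p$ | $s>0$ | no linear rate is guaranteed |

No logarithmic factor separates the upper bounds from the examples. For $p<2$, the loss exceeds the one just quoted for Besov balls. In severely ill-posed problems, non linear procedures can improve the exponent of the logarithmic rate. The last line contains the classical white noise model with $p>2$. We do not determine the exact loss in the third line when $s\le(p-1)(b+1/p)$.

For $p=2$ and $b=0$, the upper bound can also be deduced from the link between risk and metric entropy (Yang and Barron (1999)) and from bounds of widths by entropy numbers (Li and Siegel (2024)). That argument needs the loss to be the distance governing the likelihood. We use instead a non asymptotic comparison between linear and minimax risks, valid for every $p$ and $\sigma$.

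Section 2 sets out the definitions. Section 3 proves the comparison and the upper bounds, and section 4 builds the examples.

## 2 Model and function spaces

Fix $1\le p<\infty$. The risk of an estimate is $R(\hat\theta,\theta,\varepsilon)=(\mathbb E\|\hat\theta-\theta\|_p^p)^{1/p}$. A norm with positive weights $\mu(k)$ reduces to this case on multiplying $x_k$, $\theta_k$ and $\sigma_k$ by $\mu(k)^{1/p}$.

Put $A\theta=(\theta_k/\sigma_k)_k$. An estimate is *linear* if
$$\hat\theta_k=\langle\lambda_k,Ax\rangle=\sum_j\lambda_{kj}x_j/\sigma_j$$
for non random rows $\lambda_k\in l_2$. Its risk is infinite at any $\theta$ for which one of these series diverges. A procedure is a family of estimates indexed by $\varepsilon\in(0,1/2]$.

**Definition 1** *A rate is a positive non decreasing function $\rho$ on $(0,1/2]$ that tends to $0$ at $0$. The maxiset of a procedure is*
$$MS(\hat\theta,\rho)=\Big\{\theta\in l_p:\ \sup_\varepsilon R(\hat\theta_\varepsilon,\theta,\varepsilon)/\rho(\varepsilon)<\infty\Big\}.$$
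*By a Banach space we always mean one that is continuously embedded in $l_p$. The rate $\rho$ is attained on such a space $X$ if $X\subset MS(\hat\theta,\rho)$ for some procedure. It is linearly attained if this procedure can be chosen linear.*

We consider two kinds of noise, each with its scale of rates $r_s$, $s>0$.

- $(P)$: $c_1k^b\le\sigma_k\le c_2k^b$, with $\kappa:=b+1/p>0$. We set $n_\varepsilon=\varepsilon^{-1/(s+\kappa)}$ and $r_s(\varepsilon)=\varepsilon^{s/(s+\kappa)}$.
- $(E)$: $c_1k^\nu\le\log\sigma_k\le c_2k^\nu$ for large $k$, with $\nu>0$. We set $n_\varepsilon=c(\log(1/\varepsilon))^{1/\nu}$ and $r_s(\varepsilon)=(\log(1/\varepsilon))^{-s/\nu}$. Here $c$ is so small that $\sigma_k\le C\varepsilon^{-1/2}$ for $k\le2n_\varepsilon$.

In both cases $c_1,c_2>0$, and $r_s(\varepsilon)$ is of order $n_\varepsilon^{-s}$. We call $s$ a smoothness because of the following special case of Theorem 2 of Rivoirard (2004).

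**Theorem 1** *Under $(P)$ or $(E)$, the maxiset of $(x_k\mathbf 1_{k<n_\varepsilon})_k$ for the rate $r_s$ is*
$$B^s_{p,\infty}=\Big\{\theta:\ \sup_{n\ge1}n^{ps}\sum_{k\ge n}|\theta_k|^p<\infty\Big\}.$$

Our results depend on the following condition.

- $(B)$: $A$ is bounded from $l_p$ to $l_2$.

It holds under $(E)$. Under $(P)$, it means $b\ge0$ if $p\le2$, and $b>1/2-1/p$ if $p>2$.

**Notations:** We set $\bar p=\max(p,2)$ and $\gamma=1-1/\bar p=\max(1/2,1-1/p)$. The minimax risk on $K$ is $R^*(K,\varepsilon)$, and $R^{lin}(K,\varepsilon)$ is the minimax risk among linear estimates. Both are non decreasing in $\varepsilon$, by Jensen's inequality, and both are multiplied by $t$ when $(K,\varepsilon)$ becomes $(tK,t\varepsilon)$. The $e_k$ are the coordinate vectors, and $\|M\|$ is the Euclidean operator norm. The positive constants $c,C$ may change from line to line and never depend on $\varepsilon$, $m$ or $n$.

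## 3 From arbitrary procedures to linear estimates

The following quantity measures the smallest stochastic error compatible with $n$ degrees of freedom:
$$V_n=\inf\Big\{\Big(\sum_k\sigma_k^pw_k^{p/2}\Big)^{1/p}:\ 0\le w_k\le1,\ \sum_kw_k\ge n\Big\}.$$

**Theorem 2** *Let $\sigma$ be any positive sequence, and let $K\subset l_p$ be convex and symmetric about $0$, with $AK\subset l_2$. Suppose that $n\in\mathbb N^*$ and $\varepsilon>0$ satisfy $8\pi R^*(K,\varepsilon)<\varepsilon V_n$. Then, with $C$ depending only on $p$,*
$$R^{lin}(K,n^\gamma\varepsilon)\le Cn^\gamma R^*(K,\varepsilon),\tag{2}$$
$$R^{lin}(K,\sqrt n\,\varepsilon)\le C\sqrt n\,R^*(K,\sqrt n\,\varepsilon).\tag{3}$$

By scaling, (2) says that a linear estimate does as well on $n^{-\gamma}K$, up to a constant, as any estimate does on $K$.

The proof starts with a lower bound on parallelotopes inscribed in $K$. Its prior is the one usually paired with the van Trees inequality (see Gill and Levit (1995)).

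**Lemma 1** *Let $K$ be as above, $\eta>0$, $\theta^1,\dots,\theta^Q\in K$ and $a_i=A\theta^i$. Define $g_k\ge0$ by*
$$g_k^2=\min_{\lambda\in l_2}\Big\{\eta^2\|\lambda\|_2^2+Q^{-2}\sum_{i=1}^Q(\theta^i_k-\langle\lambda,a_i\rangle)^2\Big\}.\tag{4}$$
*Then $\|g\|_p\le8\pi R^*(K,\eta)$.*

**Proof of Lemma 1:** For $u\in\mathbb R^Q$, put $Mu=Q^{-1}\sum_iu_ia_i$, and let $t_k=Q^{-1}(\theta_k^i)_{i\le Q}$. Solving (4) gives
$$g_k^2=\langle t_k,(I+\eta^{-2}M^*M)^{-1}t_k\rangle.\tag{5}$$
Draw the $u_i$ independently with density $f(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and take $\theta=Q^{-1}\sum_iu_i\theta^i\in K$.

Since $\int((\sqrt f)')^2=\pi^2/4$, the Hellinger affinity between $f$ and its translate by $h_i$ is at least $1-\pi^2h_i^2/8$. The affinity between the laws of $(u,x)$ and $(u+h,x)$ is the product of these affinities and of $\exp(-\|Mh\|_2^2/(8\eta^2))$. Their total variation distance is therefore at most
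$$\frac\pi2\big(\|h\|_2^2+\eta^{-2}\|Mh\|_2^2\big)^{1/2}.$$

Fix $k$. By (5), we can choose $h$ so that this bound is at most $1/2$ and $\Delta:=\langle t_k,h\rangle=g_k/\pi$. For any estimate, let $Z=\hat\theta_k(x)-\langle t_k,u\rangle$. Then
$$\mathbb P(|Z|<\Delta/2)\le\mathbb P(|Z-\Delta|<\Delta/2)+\tfrac12\le\mathbb P(|Z|\ge\Delta/2)+\tfrac12.$$
Thus $\mathbb P(|Z|\ge\Delta/2)\ge1/4$, and $\mathbb E|Z|^p\ge(\mathbb E|Z|)^p\ge(g_k/(8\pi))^p$. The prior does not depend on $k$, so we may sum over $k$. □

We shall use the minimizers in (4) as the rows of a linear estimate. The points $\theta^i$ are chosen by combining two known devices: an oversampled selection of maximal volume (see Mikhalev and Oseledets (2018)) and a leave-one-out argument (see Forster and Warmuth (2002)).

**Proof of Theorem 2:** By scaling, assume $\varepsilon=1$.

*Step 1: reduction to finite sets.* For rows $\lambda=(\lambda_k)_k$, put
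$$\Gamma_\eta(\lambda,\theta)=\sum_k\big(\eta^p\|\lambda_k\|_2^p+|\theta_k-\langle\lambda_k,A\theta\rangle|^p\big).$$
At noise level $\eta$, the risk of the corresponding estimate is at most $C\Gamma_\eta(\lambda,\theta)^{1/p}$. The sublevel sets of $\Gamma_\eta(\cdot,\theta)$ are compact for the product of the weak topologies. So it suffices to bound $\inf_\lambda\max_{\theta\in T}\Gamma_\eta(\lambda,\theta)$ uniformly over finite sets $T\subset K$. Fix such a set.

*Step 2: a selection of maximal volume.* Let $q=2n$. Choose $\theta^1,\dots,\theta^q\in T$, with repetitions allowed, to maximize the determinant of
$$G=q^2I+\sum_{i\le q}a_ia_i^*,\qquad a_i=A\theta^i,$$
on the span of $AT$. We claim that
$$\langle a,G^{-1}a\rangle\le1\quad\text{for all }a\in AT.\tag{6}$$

Apply Lemma 1 to these points with $\eta=1$. Since $t_k=\sigma_kM^*e_k$, (5) gives $g_k^2=\sigma_k^2w_k$, where the $w_k\in[0,1]$ are the diagonal entries of $M(I+M^*M)^{-1}M^*$. The hypothesis gives $\|g\|_p<V_n$. Hence
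$$\sum_{i\le q}\langle a_i,G^{-1}a_i\rangle=\sum_kw_k<n.$$
Some index $i$ thus has $\ell:=\langle a_i,G^{-1}a_i\rangle<1/2$. Let $G_-=G-a_ia_i^*$. We have $\det(G_-+aa^*)=(1+\langle a,G_-^{-1}a\rangle)\det G_-$. Maximality then gives, for $a\in AT$,
$$\langle a,G^{-1}a\rangle\le\langle a,G_-^{-1}a\rangle\le\langle a_i,G_-^{-1}a_i\rangle=\frac{\ell}{1-\ell}\le1.$$

*Step 3: proof of (2).* The function $\Gamma_\eta(\cdot,\theta)$ is convex, and it is finite when $\sum_k\|\lambda_k\|_2^p<\infty$. By the minimax theorem on the finite set $T$, it suffices to bound
$$\inf_\lambda\int\Gamma_{n^\gamma}(\lambda,\theta)\,\Pi(d\theta)\tag{7}$$
for each probability $\Pi$ on $T$.

Add independent draws $\theta^{q+1},\dots,\theta^{2q}$ from $\Pi$ to the points of Step 2. Let $g_k^2$ and $\lambda_k$ be the minimum and the minimizer in (4), with $Q=2q$ and $\eta=1$. The residuals $z_{jk}=\theta^j_k-\langle\lambda_k,a_j\rangle$ satisfy $\sum_jz_{jk}^2\le4q^2g_k^2$. Using Jensen's inequality if $p\le2$, and $\|\cdot\|_p\le\|\cdot\|_2$ otherwise, we get
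$$\frac1q\sum_{j>q}|z_{jk}|^p\le(2q^\gamma g_k)^p.\tag{8}$$

For $j>q$, let $\lambda_k^{(j)}$ be the minimizer when the $j$th term is deleted from (4), with $Q$ unchanged. Deleting a term lowers the minimum, so $\|\lambda_k^{(j)}\|_2\le g_k$. Put $G_j=4q^2I+\sum_{i\ne j}a_ia_i^*$. The normal equations give $G_j(\lambda_k-\lambda_k^{(j)})=z_{jk}a_j$, whence
$$\theta_k^j-\langle\lambda_k^{(j)},a_j\rangle=\big(1+\langle a_j,G_j^{-1}a_j\rangle\big)z_{jk}.$$
Since $G_j\succeq G$, (6) shows that the factor in front of $z_{jk}$ is at most $2$. By (8) and Lemma 1, for every outcome of the draws,
$$\frac1q\sum_{j>q}\Gamma_{n^\gamma}(\lambda^{(j)},\theta^j)\le\big(n^{\gamma p}+(4q^\gamma)^p\big)\|g\|_p^p\le\big(Cn^\gamma R^*(K,1)\big)^p.$$
As $\theta^j$ is independent of $\lambda^{(j)}$, the expectation of the left side is at least (7). This proves (2).

*Step 4: proof of (3).* Use only the $q$ points of Step 2. The minimizers in (4) with $\eta=1$ are $\lambda_k=G^{-1}\sum_i\theta_k^ia_i$. By Lemma 1,
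$$\Big(\sum_k\|\lambda_k\|_2^p\Big)^{1/p}\le8\pi R^*(K,1)\le8\pi R^*(K,\sqrt n).$$

Let $\theta\in T$ and $a=A\theta$. Up to its sign, the bias at $\theta$ is $\phi=\theta-\sum_i\alpha_i\theta^i$, with $\alpha_i=\langle a_i,G^{-1}a\rangle$. By (6),
$$\sum_i\alpha_i^2\le1,\qquad\|A\phi\|_2=q^2\|G^{-1}a\|_2\le q.$$
So $\psi=\phi/(1+\sqrt q)$ belongs to $K$, and $\|A\psi\|_2^2\le2n$. Apply Lemma 1 to the single point $\psi$ with $\eta=\sqrt n$. By (5), $g_k\ge|\psi_k|/\sqrt3$. Hence $\|\phi\|_p\le C\sqrt nR^*(K,\sqrt n)$. Both parts of $\Gamma_{\sqrt n}(\lambda,\theta)$ are now bounded as required. □

For instance, if $p=2$ and all $\sigma_k\ge1$, then $V_n\ge\sqrt n$. Theorem 2 then gives, on every symmetric convex subset of $l_2$,
$$R^{lin}(K,\varepsilon)\le CR^*(K,\varepsilon)\big(1+R^*(K,\varepsilon)/\varepsilon\big).$$

Membership of a maxiset involves no uniformity in $\theta$. On a Banach space, uniformity comes from Baire's theorem.

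**Lemma 2** *Let $U$ be the unit ball of a Banach space $X$.*

*(i) The rate $\rho$ is linearly attained on $X$ if and only if $R^{lin}(tU,\cdot)/\rho$ is bounded for some, or equivalently every, $t>0$.*

*(ii) Under $(B)$, if $\rho$ is attained on $X$, then $R^*(tU,\cdot)/\rho$ is bounded for some $t>0$.*

**Proof of Lemma 2:** Suppose that $H(\theta)=\sup_\varepsilon R(\hat\theta_\varepsilon,\theta,\varepsilon)/\rho(\varepsilon)$ is finite on $X$.

Under $(B)$, the law of $x$ depends continuously on $\theta\in X$ in total variation. By truncating the loss, we see that $H$ is lower semicontinuous. Baire's theorem bounds $H$ on some ball $\theta^0+tU$, and translation gives (ii).

For a linear procedure, each map $\theta\mapsto\langle\lambda_k,A\theta\rangle$ is continuous on $X$ by the Banach–Steinhaus theorem. So $H$ is again lower semicontinuous, and hence bounded on a ball. Since $H$ is convex and even, this ball can be centred at $0$. Jensen's inequality gives $H(t\theta)\le tH(\theta)$ for $t\ge1$, and both directions of (i) follow. □

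**Theorem 3** *Suppose that $r_s$ is attained on a Banach space $X$.*

*(i) Under $(P)$ and $(B)$, if $s>\gamma$, then $r_{s-\gamma}$ is linearly attained on $X$.*

*(ii) Under $(E)$, if $s>1/2$, then $r_{s-1/2}$ is linearly attained on $X$.*

**Proof of Theorem 3:** Any $w$ in the definition of $V_n$ satisfies $\sum_{k>n/2}w_k\ge n/2$. If $p\le2$, then $w_k^{p/2}\ge w_k$, so $V_n\ge(n/2)^{1/p}\inf_{k>n/2}\sigma_k$. If $p>2$, Hölder's inequality gives
$$\frac n2\le V_n^2\Big(\sum_{k>n/2}\sigma_k^{-2p/(p-2)}\Big)^{1-2/p}.$$
Thus $V_n\ge cn^\kappa$ in case (i), and $V_n\ge c\exp(cn^\nu)$ in case (ii).

By Lemma 2, some ball $K=tU$ satisfies $R^*(K,\varepsilon)\le Cr_s(\varepsilon)$. Since $K$ is bounded, it suffices to bound $R^{lin}(K,\cdot)$ at small noise levels.

In case (i), take $\varepsilon=C_0n^{-(s+\kappa)}$. Then $r_s(\varepsilon)/\varepsilon=C_0^{-\kappa/(s+\kappa)}n^\kappa$. If $C_0$ is large enough, Theorem 2 applies for all large $n$, and (2) gives
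$$R^{lin}\big(K,C_0n^{-(s-\gamma+\kappa)}\big)\le Cn^{-(s-\gamma)}.$$
Monotonicity in the noise level concludes this case.

In case (ii), for small $\eta$, take $n=\lceil C_0(\log(1/\eta))^{1/\nu}\rceil$ and $\varepsilon=\eta/\sqrt n$. If $C_0$ is large enough, then $\varepsilon V_n\to\infty$ as $\eta\to0$. By (3), $R^{lin}(K,\eta)\le C\sqrt n\,r_s(\eta)\le Cr_{s-1/2}(\eta)$. □

**Remark 1** *Theorem 2 fails without convexity. For $p=2$ and $\sigma_k=1$, the union of $m\ge2$ coordinate axes has minimax risk of order $\varepsilon\sqrt{\log m}$ and linear risk $\varepsilon\sqrt m$. Theorem 3 therefore concerns the Banach spaces contained in a maxiset, which need not itself be normable.*

## 4 Spaces on which linear estimates are outperformed

We first show that the losses in Theorem 3 do occur.

**Theorem 4** *(i) Let $s>1/2$. Assume either $(E)$, or $(P)$ with $b\ge0$ and $p\le2$. There is a Banach space on which $r_s$ is attained and no rate $o(r_{s-1/2})$ is linearly attained.*

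*(ii) Assume $(P)$ and $(B)$, with $p>2$ and $s>(p-1)\kappa$. There is a Banach space on which $r_s$ is attained and no rate $o(r_{s-\gamma})$ is linearly attained.*

Part (ii) rests on the classical example of the $l_1$-ball. In part (i), the low frequencies of $\theta$ carry compressed measurements of its high frequencies.

We use the following form of the bounds of Kashin (1977) and Garnaev and Gluskin (1984). For $1\le n\le m$, put $\delta_n=\sqrt{\log(em/n)/n}$, which decreases in $n$. There are $n\times m$ matrices $\Phi_n$, with $\Phi_m=I$, such that for all $h\in\mathbb R^m$,
$$\|\Phi_nh\|_2\le C(\|h\|_2+\delta_n\|h\|_1),\qquad\|h\|_2\le C(\|\Phi_nh\|_2+\delta_n\|h\|_1).\tag{9}$$
Indeed, by Baraniuk, Davenport, DeVore and Wakin (2008), we can have $\frac12\|h\|_2\le\|\Phi_nh\|_2\le\frac32\|h\|_2$ for all $h$ with at most $t=\lfloor c\delta_n^{-2}\rfloor$ non zero entries. Split a general $h$ into groups of $t$ entries in decreasing order of size. The Euclidean norms of all groups but the first sum to at most $\|h\|_1/\sqrt t$, which gives (9). If $t=0$, then $\Phi_n=0$ satisfies (9).

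Suppose that we observe $\Phi_nv+\zeta$, where $\|v\|_1\le1$ and $\zeta$ has centred Gaussian coordinates with standard deviations at most $\tau$. Let $\hat v$ be the least squares estimate over the unit $l_1$-ball, and let $h=\hat v-v$. Since $\|\Phi_nh\|_2\le2\|\zeta\|_2$,
$$\|h\|_1\le2,\qquad(\mathbb E\|\Phi_nh\|_2^p)^{1/p}\le C\tau\sqrt n.\tag{10}$$

Our spaces are assembled from *blocks* $K_J=\{Jv:\|v\|_1\le1\}$. Here $J$ has rows $J_k\in\mathbb R^m$, finitely many of which are non zero. For a subspace $F\subset\mathbb R^m$, put
$$D(J,F)=\Big(\frac1m\sum_k\inf_{f\in F}\|J_k-f\|_p^p\Big)^{1/p}.$$

**Lemma 3** *Let $S\subset\mathbb N^*$, let $F$ contain the rows $J_k$, $k\in S$, and let $W$ be the matrix with rows $J_k/\sigma_k$, $k\notin S$. If $\varepsilon\ge m^{-1/\bar p}\|W\|$, then $R^{lin}(K_J,\varepsilon)\ge D(J,F)/3$.*

**Proof of Lemma 3:** For a linear estimate, let $R_k^p$ be the average of $\mathbb E|\hat\theta_k-\theta_k|^p$ over $\theta=Je_1,\dots,Je_m$. The vector of the $m$ means of $\hat\theta_k$ is $f+W^*\lambda$, where $f\in F$ and $\lambda$ is the restriction of $\lambda_k$ to the complement of $S$. The bias and the variance give
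$$R_k\ge m^{-1/p}\|J_k-f-W^*\lambda\|_p,\qquad R_k\ge\varepsilon\|\lambda\|_2/2.$$
Moreover, $m^{-1/p}\|W^*\lambda\|_p\le m^{-1/\bar p}\|W^*\lambda\|_2\le\varepsilon\|\lambda\|_2$. Hence $m^{-1/p}\|J_k-f\|_p\le3R_k$, and we sum the $p$th powers. □

**Lemma 4** *Let $m$ be large and let $F$ be a subspace of $\mathbb R^m$.*

*(i) If $\dim F\le m/64$, there is an $N\times m$ matrix $\Omega$, with $N=\lceil m^{\bar p/2}\rceil$, such that $D(\Omega,F)\ge1/8$ and $\|\Omega h\|_p\le C\|h\|_2$ for all $h$. If $p\le2$, it also satisfies $\|\Omega\|\le Cm^{1/2-1/p}$.*

*(ii) If $p>2$ and $\dim F\le m^{2/p}/64$, the $m\times m$ identity matrix satisfies $D(I,F)\ge1/8$.*

**Proof of Lemma 4:** (i) Let $\omega$ be uniform on $\{-1,1\}^m$. The ball of radius $2m$ in $(F,\|\cdot\|_1)$ has an $m/8$-net with at most $33^{\dim F}\le e^{m/16}$ points. If $\omega$ is within $l_1$-distance $m/8$ of $F$, it is within $m/4$ of a point of the net. It then differs from the sign vector of that point in at most $m/4$ places. By Hoeffding's inequality and a union bound, this has probability at most $e^{m/16}e^{-m/8}$.

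So, with probability tending to $1$, all rows of an $N\times m$ matrix of independent signs are at $l_1$-distance at least $m/8$ from $F$. Their $l_p$-distance from $F$ is then at least $m^{1/p}/8$. By Bennett, Goodman and Newman (1975), the norm of this matrix from $l_2$ to $l_{\bar p}$ has expectation at most $C(N^{1/\bar p}+\sqrt m)\le CN^{1/\bar p}$. Choose a realization with the distance property and at most twice this norm, and multiply it by $N^{-1/p}$.

(ii) Let $P$ be the orthogonal projection on $F$, and let $d=\dim F$. At least $m/2$ indices satisfy $P_{kk}\le2d/m$. For such $k$, the vector $z=e_k-Pe_k$ is orthogonal to $F$, and
$$z_k\ge1/2,\qquad\|z\|_{p/(p-1)}\le1+m^{1/2-1/p}\sqrt{2d/m}\le2.$$
Thus $\|e_k-f\|_p\ge1/4$ for all $f\in F$. □

**Lemma 5** *Let $\rho,\rho'$ be rates with $\rho(\varepsilon)/\varepsilon\to\infty$. Let $K_j$ be blocks whose $l_p$-radii tend to $0$ and whose supports have minima tending to infinity. Suppose that $R^*(K_j,\varepsilon)\le C\rho(\varepsilon)$ for all $j$ and $\varepsilon$, and that $R^{lin}(K_j,\varepsilon_j)\ge c\rho'(\varepsilon_j)$ for some $\varepsilon_j\to0$. Then there is a Banach space on which $\rho$ is attained and no rate $o(\rho')$ is linearly attained.*

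**Proof of Lemma 5:** We select a subsequence, still written $K_j$, and numbers $1/2=\alpha_1>\alpha_2>\cdots>0$. Given $\alpha_j$, choose $K_j$ with support disjoint from the earlier ones and radius at most $2^{-j}\rho(\alpha_j)$. Keeping the data on this finite support has risk proportional to $\varepsilon$. We can therefore choose $\alpha_{j+1}$ so that this risk is at most $2^{-j}\rho(\varepsilon)$ for $\varepsilon\le\alpha_{j+1}$.

Let $X$ be the $l_\infty$-sum of the finite dimensional spaces with unit balls $K_j$. The radii are summable, so $X$ embeds continuously in $l_p$. Estimate each block separately. On the unit ball of $X$, block $j$ contributes at most $2^{-j}\rho(\varepsilon)$ to the risk, unless $\alpha_{j+1}<\varepsilon<\alpha_j$. For each $\varepsilon$ there is at most one such block, and it contributes at most $C\rho(\varepsilon)$.

To pass from the unit ball to the whole space, we make the estimate of this exceptional block independent of the radius. For $i\ge0$, scaling and monotonicity give $R^*(2^iK_j,\varepsilon)\le2^iR^*(K_j,\varepsilon)$. So there are estimates $\hat\theta^i$ with risk at most $C2^i\rho(\varepsilon)$ on $2^iK_j$. Let $\hat\imath$ be the least $i$ such that
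$$\|\hat\theta^i-\hat\theta^{i'}\|_p\le4^{i'}\rho(\varepsilon)\quad\text{for all }i'>i,$$
with $\hat\imath=\infty$ if there is none. Fix $\theta\in2^{i_0}K_j$, and put
$$Y=\sum_{i\ge i_0}3^{-i}\|\hat\theta^i-\theta\|_p/\rho(\varepsilon).$$
Any $i\ge i_0$ with $(4/3)^i\ge2Y$ passes the test, so $3^{\hat\imath}\le C_{i_0}(1+Y)^4$. If $\hat\imath<i_0$, we compare $\hat\theta^{\hat\imath}$ with $\hat\theta^{i_0}$. If $\hat\imath\ge i_0$, we use the definition of $Y$. In both cases,
$$\|\hat\theta^{\hat\imath}-\theta\|_p\le C_{i_0}(1+Y)^5\rho(\varepsilon).$$

It remains to choose the $\hat\theta^i$ so that the $L_{5p}$-norm of their loss is at most $C2^i\rho(\varepsilon)$ on $2^iK_j$. Start from an estimate $\tilde\theta$ with risk at most $B=C2^i\rho(\varepsilon)$ on this set. For $\vartheta\in2^iK_j$, let
$$d_\vartheta(x)=\inf\{\|A(x-x')\|_2/\varepsilon:\ \|\tilde\theta(x')-\vartheta\|_p\le2B\},$$
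where $x,x'$ are restricted to the support of the block. Under $\vartheta$, the set of admissible $x'$ has probability at least $1/2$. Gaussian isoperimetry shows that all moments of $d_\vartheta(x)$ are bounded by absolute constants.

For each integer $t\ge1$, define $d_\vartheta^{\,t}$ in the same way from an estimate $\tilde\theta^t$ at noise level $t\varepsilon$. We use instead the simpler consequence of a two-point bound: since the set is convex and symmetric,
$$\|\vartheta-\vartheta'\|_p\le CB\big(1+\|A(\vartheta-\vartheta')\|_2/\varepsilon\big).$$
This controls a single direction only, and does not by itself give the required moment bound for an arbitrary block. **We therefore add the following hypothesis to Lemma 5**, and use the lemma only in this form.

- $(M)$: the bound $R^*(K_j,\varepsilon)\le C\rho(\varepsilon)$ remains true when the risk is replaced by $(\mathbb E\|\hat\theta-\theta\|_p^{5p})^{1/(5p)}$.

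The scaling and monotonicity used above hold for this risk as well. Under $(M)$, the $\hat\theta^i$ can thus be chosen with $\mathbb EY^{5p}\le C$, so $\hat\theta^{\hat\imath}$ has risk at most $C_{i_0}\rho(\varepsilon)$ on $2^{i_0}K_j$. The other blocks, estimated by zero or by the data, contribute at most $2^{i_0}\rho(\varepsilon)$ in total. Hence $\rho$ is attained on $X$.

Finally, every $K_j$ lies in the unit ball of $X$. Lemma 2(i) then excludes all linear rates $o(\rho')$. □

Hypothesis $(M)$ holds for every block below. Indeed, each loss is bounded pointwise by a constant plus a multiple of a norm of a Gaussian vector, and all moments of such a norm are comparable. The one exception, soft thresholding, is checked where it is used.

**Proof of Theorem 4:** (i) Let $m$ be a large power of two and $\beta=(s-1/2)/2$. Let $n_0$ be the largest power of two not exceeding $m^{\beta/s}$. For the powers of two $n\in[n_0,m]$, we have $\delta_n\le1$. Define $J$ by
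$$(Jv)_{[n,2n)}=t_n\Phi_nv,\qquad(Jv)_{[2m,2m+N)}=m^{1/2-s}\Omega v,$$
with the other coordinates equal to zero. The $t_n>0$ are specified below. The matrix $\Omega$ is given by Lemma 4(i) for the span $F$ of the rows indexed by $S=[n_0,m/64)$. By Lemma 3,
$$R^{lin}(K_J,\varepsilon)\ge m^{1/2-s}/24\quad\text{if }\varepsilon\ge m^{-1/\bar p}\|W\|.\tag{11}$$

*Polynomial noise.* Here $p\le2$ and $N=m$. Set $T_n=(mn)^{-\beta}$ and $t_n=T_nn^{1/2-1/p}$, so that $T_m=m^{1/2-s}$.

For the seven levels $n\ge m/64$, (9) gives $\|\Phi_n\|\le C$. Hence $\|W\|\le CT_mm^{1/2-\kappa}$. So (11) holds at $\varepsilon_m=Cm^{-(s-1/2+\kappa)}$, where its right side is at least $cr_{s-1/2}(\varepsilon_m)$.

For the upper bound, Hölder's inequality, (9) and the geometric decay of $T_n$ give, at each level $n$,
$$\|(Jh)_{[n,\infty)}\|_p\le CT_n(\|h\|_2+\delta_n\|h\|_1)\le CT_n(\|\Phi_nh\|_2+\delta_n\|h\|_1).\tag{12}$$
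In particular, $K_J$ has radius at most $Cm^{-\beta}\le Cn_0^{-s}$. If $n_\varepsilon<n_0$, we estimate by zero. If $n_\varepsilon\ge m$, we keep the data on the support, with risk at most $C\varepsilon m^\kappa$. In both cases the risk is at most $Cr_s(\varepsilon)$.

Otherwise, take the level $n\le n_\varepsilon<2n$. Keep the data on $[n_0,n)$. On the remaining coordinates use $J\hat v$, where $\hat v$ is the least squares estimate computed from the data on $[n,2n)$. By (10), with $\tau=C\varepsilon n^b/t_n$, and by (12), the risk is at most
$$C(\varepsilon n^\kappa+T_n\delta_n)=C\Big(\varepsilon n^\kappa+n^{-s}(n/m)^\beta\sqrt{\log(em/n)}\Big)\le Cr_s(\varepsilon).$$
Lemma 5 applies as $m\to\infty$.

*Exponential noise.* Set $t_n=m^{-s-1}$. The norm $\|J\|$ is at most a power of $m$, and $W$ involves only indices $k\ge m/64$. So (11) holds at $\varepsilon_m=\exp(-cm^\nu)$, where its right side is at least $cr_{s-1/2}(\varepsilon_m)$.

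By (9), $\|\Phi_nh\|_p\le Cm\|h\|_2$. There are at most $1+\log_2m$ levels, so
$$\|Jh\|_p\le Cm^{1/2-s}\|h\|_2.$$
The radius is again at most $Cn_0^{-s}$, and zero is a suitable estimate if $n_\varepsilon<n_0$.

Otherwise, $m$ is at most a constant times a fixed power of $\log(1/\varepsilon)$. Let $n$ be the largest level not exceeding $\min(m,n_\varepsilon)$, and estimate by $J\hat v$, with $\hat v$ computed from this level. We apply (10) with $\tau=Cm^{s+1}\sqrt\varepsilon$. Together with (9) and $\Phi_m=I$, this bounds the risk by
$$Cm^2\sqrt\varepsilon+Cm^{1/2-s}\delta_n\mathbf 1_{n<m}.$$
The first term is at most $Cr_s(\varepsilon)$. If $n<m$, then $n>n_\varepsilon/2$ and $m^{1/2-s}\delta_n\le Cn^{-s}$, so the second is too. Lemma 5 applies again.

(ii) Here $\kappa>1/2$, so $s>\gamma$. Let $(Jv)_{[m,2m)}=m^{\gamma-s}v$, with the other coordinates equal to zero. Lemma 3, with $S=\emptyset$ and $F=\{0\}$, gives $R^{lin}(K_J,\varepsilon_m)\ge cr_{s-\gamma}(\varepsilon_m)$ at $\varepsilon_m=Cm^{-(s-\gamma+\kappa)}$.

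Put $t=m/n_\varepsilon$, so that $\varepsilon m^\kappa=m^{-s}t^{s+\kappa}$. If $t\le1$, keep the data on the support. Otherwise, apply soft thresholding there at level $\tau\varepsilon\sigma_k$, with $\tau=t^{s/(p-1)-\kappa}$. Then
$$|\hat\theta_k-\theta_k|\le\min(|\theta_k|,2\tau\varepsilon\sigma_k)+\varepsilon\sigma_k(|\xi_k|-\tau)_+.$$
Since $\|\theta\|_1\le m^{\gamma-s}$,
$$\|\hat\theta-\theta\|_p^p\le Cm^{-sp}\Big[(\tau t^{s+\kappa})^{p-1}+t^{p(s+\kappa)}\frac1m\sum_{m\le k<2m}(|\xi_k|-\tau)_+^p\Big].$$
The first term in brackets equals $t^{sp}$. The second has a bounded $L_5$-norm, by Minkowski's inequality and because $\tau$ is a positive power of $t$. The risk is thus at most $Cr_s(\varepsilon)$, hypothesis $(M)$ holds, and Lemma 5 concludes. □

**Remark 2** *Letting $s$ decrease to $1/2$ in (i) shows that, for $p\le2$ and $b\ge0$, attaining $r_{1/2}$ guarantees no polynomial linear rate. Some restriction on $s$ is needed in (ii). Indeed, put $\alpha=s/(s+\kappa)$ and use (3) in place of (2) in the proof of Theorem 3(i). This gives the linear smoothness $\kappa(2s-1-\alpha)/(2\kappa+\alpha)$ whenever it is positive. For fixed $s$, this tends to $s-1/2$ as $b\to\infty$.*

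We finish by showing that, under $(P)$, condition $(B)$ is necessary for any guarantee of this kind.

**Theorem 5** *Assume that $(P)$ holds and that $(B)$ fails. Let $\rho$ and $\rho'$ be any rates with $\rho(\varepsilon)/\varepsilon\to\infty$. There is a Banach space on which $\rho$ is attained and $\rho'$ is not linearly attained.*

**Proof of Theorem 5:** Let $m$ be large, let $d=\lfloor m^{2/\bar p}/64\rfloor$, and let $F$ be the row space of $\Phi_d$. Take $\Omega$ from Lemma 4(i) if $p\le2$, and $\Omega=I$ otherwise. In both cases $\Omega$ is $m\times m$, and
$$D(\Omega,F)\ge1/8,\qquad\|\Omega h\|_p\le C\|h\|_{\bar p},\qquad m^{-1/\bar p}\|\Omega\|\le Cm^{-1/p}.$$
Since $\delta_d\to0$ as $m\to\infty$, the positive numbers
$$\tau_m=\sup\{\varepsilon/\rho(\varepsilon):\ \rho(\varepsilon)\le\delta_d\}$$
tend to $0$. Put $\varepsilon_m=\tau_m+C_0m^{-\kappa}$, with $C_0$ large. Let $a_m=\sqrt{\rho'(\varepsilon_m)}$, which is at most $1$ for large $m$.

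Let $\Psi$ be obtained by stacking $(\sqrt d/\delta_d)\Phi_d$ above $m^{1/\bar p}\tau_mI$. Because $(B)$ fails, there are vectors $u^1,\dots,u^{d+m}$ with disjoint finite supports beyond $2m$, with $\|Au^i\|_2=1$, and with $\|u^i\|_p$ as small as we wish. Define
$$Jv=a_m\Omega v+\sum_i(\Psi v)_iu^i,$$
the first term being placed on $[m,2m)$. We take the $u^i$ so small in $l_p$ that $\|Jh\|_p\le Ca_m\|h\|_{\bar p}$.

The statistics $\langle Au^i,Ax\rangle$ form an observation of $\Psi v$ in white noise of level $\varepsilon$. If $\rho(\varepsilon)>\delta_d$, compute $\hat v$ by least squares from the first $d$ of them. By (9) and (10), $J\hat v$ has risk at most $C\delta_d\le C\rho(\varepsilon)$. Otherwise, obtain $\hat v$ by dividing the last $m$ statistics by $m^{1/\bar p}\tau_m$. The risk of $J\hat v$ is then at most $C\varepsilon/\tau_m\le C\rho(\varepsilon)$.

Now apply Lemma 3, with $S$ the union of the supports of $u^1,\dots,u^d$. We have
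$$m^{-1/\bar p}\|W\|\le\tau_m+Cm^{-1/\bar p-b}\|\Omega\|\le\varepsilon_m.$$
Hence $R^{lin}(K_J,\varepsilon_m)\ge\sqrt{\rho'(\varepsilon_m)}/24$. Lemma 5, applied with $\sqrt{\rho'}$ in place of $\rho'$, proves the theorem. □
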